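# How Strong Must a Definite Cause Be? Unbridged Fans and Guaranteed Effects with Latent Confounders

Claude

*Autonomous unpublished manuscript*

## Abstract

Observational data can prove that a variable $X$ causes some member of a set $S$ without revealing which member. The *unbridged paths* of Wang, Tao and Zhou (2024) are certificates of this kind. We ask whether such a cause must have an effect of some definite size, and we answer the question for linear Gaussian models with latent confounders. We determine the smallest effect of $X$ on $S$ compatible with the covariance matrix, the partial ancestral graph and local background knowledge. For almost every covariance matrix, it is positive exactly when every maximum fan of possible directed paths from $X$ to $S$ is *unbridged*. This condition is decidable in polynomial time without bi-directed edges and is coNP-complete in general. As an application, we show that whenever set determination returns two different values for an effect, that effect can be any real number.

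## 1 Introduction

Decisions depend on how large a causal effect is, as well as on whether a causal relation exists (Pearl, 2009). With latent confounders, conditional independences determine the causal graph only up to a class represented by a *partial ancestral graph* (PAG) (Richardson & Spirtes, 2002; Zhang, 2008b). *Background knowledge* (BK) can shrink this class, but it usually leaves many graphs.

Some causal statements hold in all of these graphs although no edge displays them. Wang et al. (2024) observed that each vertex on an *unbridged path* relative to a set must be an ancestor of that set, even though the member it causes varies from graph to graph. They turned this into an orientation rule. They then used the rule to accelerate *set determination*, the task of listing the effects that covariate adjustment yields across the class. Related qualitative statements appear in Claassen & Heskes (2011) and Fang et al. (2022).

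This leaves a quantitative question. *If $X$ must cause $S$, how small can its effect on $S$ be?* A latent confounder can account for part of an observed association, and the causal paths that remain can cancel. Hence it is not clear that any positive lower bound exists, especially in a PAG with no arrowheads.

Earlier work addresses neighbouring problems. Set determination treats one outcome at a time and omits the graphs that admit no adjustment set (Maathuis et al., 2009; Malinsky & Spirtes, 2016; Wang et al., 2023a). Perković et al. (2018) and Jaber et al. (2019) characterize when a PAG identifies an effect by adjustment and nonparametrically, respectively. Janzing et al. (2013) and Chaves et al. (2014) bound information-theoretic causal strengths in a given graph. The closest work is that of Bellot (2024), who derives bounds from a PAG for discrete variables and reduces the family of diagrams that must be enumerated. To our knowledge, it has not been determined which definite causes have a guaranteed effect.

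In this paper, we settle the question for linear Gaussian models. There are three contributions.

1. We give one sound and complete rule for the joint effect of $X$ on all variables. It yields the exact minimum effect on any set without enumerating graphs.
2. We characterize graphically when this minimum is positive, and we determine the complexity of the criterion. An unbridged path is not sufficient. The exact condition concerns *all maximum fans* from $X$ to $S$.
3. We show what set determination can guarantee, and which additional knowledge produces a finite list that must contain the true effect.

Proofs are given in Appendix B.

## 2 Preliminary

Let $V$ be a set of $d$ observed variables. We fix a treatment $X$ and a set of outcomes $S\subseteq V\setminus\{X\}$, and we assume there is no selection bias. Standard facts about maximal ancestral graphs (MAGs) are collected in Appendix A.

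Let $H$ be obtained from a PAG $\mathcal P$ by orienting some circles. Its edges are →, ↔, ∘→ and ∘–∘, and ∗ stands for any mark. A MAG is *consistent with* $H$ if it belongs to the class of $\mathcal P$ and has all non-circle marks of $H$. We call $H$ *regular* if it has three properties.

- **Chordal.** The subgraph of ∘–∘ edges is chordal.
- **Balanced.** If $a$ ∗→ $b$ ∘–∘ $c$, then $a$ ∗→ $c$.
- **Constructive.** Replacing each ∘→ by →, and orienting the ∘–∘ edges acyclically without unshielded colliders, always gives a consistent MAG. We call these MAGs *canonical*.

Every PAG is regular (Zhang, 2008b), and so is every MAG. Regularity is preserved when local BK is incorporated by the complete rules (Wang et al., 2023a,b; see Wang & Zhou, 2026, Sec. 2.2). In particular, the maximal local MAGs of Wang et al. (2024) are regular. **We assume throughout that $H$ is regular.**

We write $u\Rightarrow v$, and call $u$ a *possible parent* of $v$, if $H$ has an edge between them with no arrowhead at $u$. A *possible directed path* follows $\Rightarrow$. The set of possible ancestors of $U$, including $U$, is $\mathrm{PossAn}(U)$.

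An *acyclic directed mixed graph* (ADMG) has directed and bi-directed edges and no directed cycle. A pair of vertices may carry both kinds of edge. A *linear model* on an ADMG is
$$\mathbf V=B\mathbf V+\varepsilon,\qquad \varepsilon\sim N(0,\Omega),\qquad \Omega\succ0 ,$$
where $B_{wv}=0$ unless $v\to w$, and $\Omega_{vw}=0$ for $v\ne w$ unless $v\leftrightarrow w$. Coefficients on edges may vanish. The *effect vector* of $X$ is $\tau=(I-B)^{-1}e_X$, so $\tau_v$ is the total effect of $X$ on $v$.

Let $\Sigma\succ0$ satisfy the conditional independences of $\mathcal P$. A *model of $(H,\Sigma)$* is a linear model with covariance $\Sigma$ on an ADMG whose MAG is consistent with $H$. If $H=\mathcal P$ and $\Sigma$ is faithful to $\mathcal P$, these are exactly the linear models that generate $\Sigma$ faithfully. The *guaranteed effect* is
$$\mu(S)=\inf\{\|\tau_S\|_2:\ \tau\text{ is the effect vector of a model of }(H,\Sigma)\}.$$

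## 3 Proposed Criterion

We first describe the sets of vertices with which $X$ can be confounded simultaneously. Following Zhang (2008a), an edge $v\Rightarrow w$ is *visible* if $H$ contains a path
$$a\ {*}\!\!\to u_1\leftrightarrow\cdots\leftrightarrow u_k=v,\qquad k\ge1,$$
where $a\ne w$ is not adjacent to $w$ and every $u_i$ is a possible parent of $w$.

**Definition 1 (Confoundable set).** A set $Q\subseteq V\setminus\{X\}$ is *confoundable* if $X\Rightarrow q$ for all $q\in Q$, and $Q\cup\{X\}$ induces a complete subgraph with no visible edge.

The empty set is confoundable, and so is every subset of a confoundable set.

**Definition 2 (Unbridged fan).** A *fan* from $X$ to $S$ is a family of possible directed paths from $X$ to $S$, any two of which share only $X$. Its *base* is the set of second vertices of its paths. The fan is *bridged* if its base is confoundable, and *unbridged* otherwise. Let $\kappa\le|S|$ be the largest number of paths in a fan. A fan with $\kappa$ paths is *maximum*.

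Next, we state the rule. For $v\neq X$, let row $v$ of the matrix $R$ hold the coefficients of the regression of $v$ on its possible parents, computed from $\Sigma$. All other entries, including row $X$, are zero. For a vector $\tau$ and $v\ne X$, put
$$r_v(\tau)=\tau_v-\sum_u R_{vu}\tau_u .$$
This is the error made by using the observational regression to predict how $v$ responds to the intervention.

> **Rule.** An effect vector has $\tau_X=1$, and the set $\{v\ne X: r_v(\tau)\neq0\}$ is confoundable.

**Theorem 1.** *The rule is sound and complete: a vector satisfies it if and only if it is the effect vector of a model of $(H,\Sigma)$. Moreover, $I-R$ is invertible. With $T=(I-R)^{-1}$, the set of effect vectors is*
$$\bigcup_{Q\ \mathrm{confoundable}}\Big(Te_X+\operatorname{span}\{Te_q:q\in Q\}\Big).$$

One matrix therefore serves all the causal graphs consistent with $H$. Our main result follows from the ranks of its submatrices.

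**Theorem 2.** *For every $\Sigma$, the infimum defining $\mu(S)$ is attained, and*
$$\mu(S)=\min_{\substack{Q\ \mathrm{confoundable}\\ |Q|\le\kappa}}\ \ \min_{c\in\mathbb R^Q}\ \|T_{S,X}+T_{S,Q}\,c\|_2. \tag{1}$$
*For almost every $\Sigma$, $\mu(S)>0$ if and only if every maximum fan from $X$ to $S$ is unbridged.*

We give two examples. Consider the PAG
$$C_1\ \circ\!\!-\!\!\circ\ X\ \circ\!\!-\!\!\circ\ E\ \circ\!\!-\!\!\circ\ C_2$$
with $S=\{C_1,C_2\}$ and a faithful correlation matrix. Let $\rho_i$ be the correlation of $X$ and $C_i$. Here $X$ ∘–∘ $E$ is an unbridged path relative to $S$ in the sense of Wang et al. (2024). The only maximum fan has base $\{C_1,E\}$ and is unbridged. By Thm. 1, the possible values of $\tau_S$ form the two lines $\tau_{C_1}=\rho_1$ and $\tau_{C_2}=\rho_2$. Each effect separately can be any real number, yet
$$\mu(S)=\min(|\rho_1|,|\rho_2|)>0 .$$

Now add a vertex $F$ joined to all four vertices by ∘–∘ edges. The path is still unbridged, so $X$ still causes $C_1$ or $C_2$ in every consistent MAG. However, $\langle X,C_1\rangle$ and $\langle X,F,C_2\rangle$ form a bridged maximum fan. Thus almost every $\Sigma$ is generated faithfully by a model in which both effects are zero. Adding $F$ to $S$ restores the guarantee, because the only maximum fan then has base $\{C_1,F,E\}$.

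**Remark 1.** The rule also gives an explicit local bound. Suppose $X$ is a possible parent of two non-adjacent vertices $a,b$, such as its two neighbours on an unbridged path. Then $r_a(\tau)=0$ or $r_b(\tau)=0$. If $S$ contains $a$, $b$ and their possible parents other than $X$, Cauchy–Schwarz gives
$$\mu(S)\ge\min_{v\in\{a,b\}}|R_{vX}|\Big(1+\sum_{u\neq X}R_{vu}^2\Big)^{-1/2}.$$
This is positive for every faithful $\Sigma$.

We turn to implementation. To evaluate (1), compute $R$ and $T$, find $\kappa$ by maximum flow, and solve one least-squares problem for each confoundable set of size at most $\kappa$. This takes $d^{\kappa+O(1)}$ arithmetic operations, which is polynomial for any fixed number of outcomes. The next result shows that the exponent must grow in general, and that bi-directed edges are the source of the hardness of the criterion.

**Theorem 3.** *Consider deciding whether every maximum fan from $X$ to $S$ is unbridged.*

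1. *The problem is solvable in time $d^{\kappa+O(1)}$.*
2. *If $H$ has no bi-directed edge, it is solvable in polynomial time for arbitrary $S$.*
3. *It is coNP-complete, even for PAGs. Under the Exponential Time Hypothesis, it has no $f(|S|)\,d^{o(|S|)}$ algorithm for any computable $f$.*

Part 2 restricts only $H$. The true model may still contain any number of latent confounders.

**Remark 2.** We represent confounding by correlated errors. A linear Gaussian DAG with latent vertices induces such a model, so all our lower bounds apply to it. If $H$ has no bi-directed edge, such DAGs also attain the bounds (Appendix B.2). In general they obey additional inequalities (Drton & Yu, 2010), and we do not claim attainment within that smaller class.

**Remark 3.** For BK that does not give a regular graph, Thms. 1 and 2 apply to each consistent MAG, and $\mu(S)$ is the minimum of the resulting values. Incorporating general BK is itself NP-hard (Wang & Zhou, 2026).

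## 4 Application on Set Determination

### 4.1 Revisiting Existing Methods

PAGcauses (Wang et al., 2023a) and PAGrules (Wang et al., 2024) return the effects of $X$ on a single outcome $Y\neq X$ that adjustment identifies in some DAG represented by $\mathcal P$. Each value comes from a consistent MAG $\mathcal M$ in one of two ways (Wang et al., 2024, Cor. 1 and App. B).

- If $X\notin\mathrm{Anc}(Y,\mathcal M)$, the value is $0$.
- Otherwise, it is the coefficient of $X$ in the regression of $Y$ on $X$ and the D-SEP set $W$. This set consists of the vertices reached from $X$ by a collider path inside $\mathrm{Anc}(Y,\mathcal M)$ with an arrowhead at $X$. It is required to contain no descendant of $X$.

The authors point out that effects not identifiable by adjustment are omitted. Thm. 1 lets us say exactly what is omitted.

### 4.2 Utilizing the Proposed Rule

Following Perković et al. (2018), call $H$ *amenable* if every possible directed path from $X$ to $Y$ starts with a visible edge.

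**Corollary 1.** *Over the models of $(H,\Sigma)$, the following hold.*

1. *Every linear function of $\tau$ is either constant or takes all real values.*
2. *If $H$ is amenable, then $\tau_Y=T_{YX}$. Otherwise, $\tau_Y$ takes all real values for almost every $\Sigma$.*
3. *If $H=\mathcal P$ and set determination returns two different values, then $\tau_Y$ takes all real values.*

By part 1, intervals for individual effects cannot express the guarantee in our first example.

By part 2, amenability alone characterizes identification in linear models. Nonparametric identification requires more. For example, take the PAG with edges $A$ ∘→ $X\to E\to Y$, $X\leftrightarrow F\leftrightarrow E$ and $F\to Y$. The sets $\{X,F,E\}$ and $\{F,E\}$ form a hedge, which rules out nonparametric identification (Shpitser & Pearl, 2006). The linear effect is nevertheless $R_{YE}R_{EX}$.

### 4.3 Set Determination with Known Effects

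Suppose the effect of $X$ on a set $N\subseteq V\setminus\{X,Y\}$ is known. For instance, $N$ may consist of negative control outcomes, or of the outcomes recorded in an earlier experiment. Let $\lambda_S(Q)$ be the largest number of vertex-disjoint possible directed paths from $Q$ to $S$ that avoid $X$. Single-vertex paths are allowed.

**Corollary 2.** *For almost every $\Sigma$, the following are equivalent.*

1. *Every prescribed value of $\tau_N$ leaves only finitely many possible values of $\tau_Y$.*
2. *$\lambda_{N\cup\{Y\}}(Q)=\lambda_N(Q)$ for every confoundable $Q$.*

*In that case, each maximal confoundable $Q$ contributes at most one value. It is $T_{YX}+T_{Y,Q}c$, where $c$ solves $T_{N,X}+T_{N,Q}c=\tau_N$.*

This list contains the true effect whether or not the true graph has an adjustment set.

## 5 Conclusion

A definite cause need not have an effect of definite size. In linear Gaussian models it generically has one exactly when all its maximum fans to the outcomes are unbridged, and (1) gives the best possible bound. Our results concern a single treatment and a known covariance matrix. Joint interventions, nonlinear mechanisms and finite-sample bounds for $\mu(S)$ remain open.

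## A Detailed Preliminary

### A.1 Preliminary about Graphs

A *collider walk* may repeat vertices and has a collider at every interior position. A single edge counts as one. A collider walk between distinct vertices $a,b$ contains a collider path between them. It is *inducing* if all its vertices are ancestors of $a$ or $b$. A set is *ancestral* if it contains all its ancestors.

Facts F1 and F2 are standard (Richardson & Spirtes, 2002; Richardson, 2003).

**F1.** In the MAG of an ADMG $G$, two vertices are adjacent exactly when $G$ has an inducing path between them. The MAG has the same ancestral relations and m-separations as $G$. If an edge of the MAG has an arrowhead at $a$, so does every corresponding inducing path in $G$. A MAG has no inducing path between non-adjacent vertices. Equivalent MAGs have the same unshielded colliders, so these appear in $H$.

**F2.** If $A$ is ancestral in $G$ and $a,b\in A$ are distinct, then $A\setminus\{a,b\}$ m-separates $a$ and $b$ exactly when no collider walk inside $A$ joins them.

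**F3.** A chordal graph has an acyclic orientation without unshielded colliders whose topological order begins with any prescribed ordered clique. Maximum cardinality search produces one (Tarjan & Yannakakis, 1984). If the graph is connected, the first vertex is an ancestor of all the others, because shortest paths from it are directed.

### A.2 Preliminary about Linear Models

**F4.** A linear model satisfies the m-separations of its graph (Koster, 1999). Conversely, a positive definite Gaussian distribution satisfying the m-separations of a MAG comes from a unique linear model on that MAG. The rows of $B$ are the regressions of the vertices on their parents (Richardson & Spirtes, 2002, Sec. 8).

"Almost every $\Sigma$" refers to Lebesgue measure on these parameters. The choice of MAG is irrelevant, because the parameters of equivalent MAGs are smooth functions of each other.

**F5.** The rank of $[(I-B)^{-1}]_{S,U}$ is at most the largest number of vertex-disjoint directed paths from $U$ to $S$, with equality for almost every $B$. This is a consequence of the Lindström–Gessel–Viennot lemma (see Sullivant et al., 2010).

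## B Proof

### B.1 Supporting Results

As in Jaber et al. (2019), a *bucket* is a connected component of the subgraph of ∘–∘ edges. Write $K(v)$ for the bucket of $v$. Write $\partial K$ for the set of vertices outside $K$ that are possible parents of a member of $K$. A canonical MAG has the same bi-directed edges as $H$, and its additional arrowheads lie only on ∘–∘ edges.

**Lemma 1.**

(a) *If $u$ ∗→ $v$ in $H$, then $u\notin K(v)$ and $u$ ∗→ $v'$ for all $v'\in K(v)$. Either all these edges are bi-directed or none is.*

(b) *No edge between $u$ and a possible descendant of $u$ has an arrowhead at $u$. Hence $\Rightarrow$ is acyclic between distinct buckets.*

(c) *Every edge inside a bucket is ∘–∘ and is not visible.*

*Proof.* (a) The balanced property propagates the arrowhead along circle paths from $v$. No such path reaches $u$, since its last edge would have an arrowhead. Suppose $u\Rightarrow v'$ and $u\leftrightarrow v''$ with $v',v''\in K(v)$. A canonical MAG with $v'$ first in its bucket then contains $u\to v'\to\cdots\to v''\leftrightarrow u$, which is impossible.

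(b) By (a), in a canonical MAG every member of $\partial K$ is a parent of every member of $K$. Choose one with $u$ first in $K(u)$. Then $u$ is an ancestor of all of $K(u)$ and, bucket by bucket, of all its possible descendants. This excludes the arrowhead. An edge $u\Rightarrow w$ between distinct buckets has an arrowhead at $w$, so $u$ is not a possible descendant of $w$. This gives acyclicity.

(c) The first claim follows from (a). Suppose $v$ ∘–∘ $w$ has a visibility witness. If $k=1$, then (a) makes $a$ adjacent to $w$. If $k\ge2$, then (a) gives $u_{k-1}\leftrightarrow w$. Both contradict the definition of a witness. ∎

A set $\mathrm{PossAn}(U)$ is a union of buckets. It is ancestral in every ADMG whose MAG is consistent with $H$.

**Lemma 2.** *Let $a,b$ be distinct and non-adjacent in $H$, and let $G$ be an ADMG whose MAG is consistent with $H$. No collider walk of $G$ inside $A=\mathrm{PossAn}(\{a,b\})$ joins $a$ and $b$.*

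*Proof.* By F2 the claim is an m-separation, so it suffices to prove it for a canonical MAG $\mathcal M$.

Every bucket in $A$ contains an ancestor of $\{a,b\}$ in $\mathcal M$. Indeed, this holds for $K(a)$ and $K(b)$, and if it holds for $K$, then every member of $\partial K$ is such an ancestor.

Suppose $a$ ∗→ $u_1\leftrightarrow\cdots\leftrightarrow u_k$ ←∗ $b$ is a shortest collider path in $\mathcal M$ inside $A$. We claim that its arrowheads at the $u_i$ all appear in $H$. For $k=1$, they form an unshielded collider. For $k\ge2$, the only possible exceptions are $a$ ∘–∘ $u_1$ and $u_k$ ∘–∘ $b$. In the first case, Lemma 1(a) gives $a\leftrightarrow u_2$, which shortens the path. The second case is symmetric.

By Lemma 1(a), we may now replace each $u_i$ by an ancestor of $\{a,b\}$ in $K(u_i)$. The result is an inducing walk between non-adjacent vertices of $\mathcal M$, contradicting F1. ∎

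Let $u\in\mathrm{PossAn}(v)\setminus\{v\}$. By Lemma 1(b), $u$ is either a possible parent of $v$ or non-adjacent to $v$. In the latter case, Lemma 2 and F2 make $u$ and $v$ independent given the rest of $\mathrm{PossAn}(v)$. Hence, for $v\ne X$:

(★) Row $v$ of $R$ is also the regression of $v$ on any set between its possible parents and $\mathrm{PossAn}(v)\setminus\{v\}$.

For a confoundable $Q$, put $C=Q\cup\{X\}$. By F3 and Lemma 1(c), there is a canonical MAG $\mathcal M_Q$ in which $C\cap K$ comes first in every bucket $K$, and $X$ comes first in $K(X)$. In $\mathcal M_Q$ we have $X\to q$ for all $q\in Q$.

**Lemma 3.** *Let $(B,\Omega)$ be the parameters of $\Sigma$ on $\mathcal M_Q$. For every vector $\tau$, the vector $(I-B)\tau$ is supported in $C$ if and only if $r_v(\tau)=0$ for all $v\notin C$. Consequently, $I-R$ is invertible. For $U=C$ and for $U=Q$, the columns of $T$ and of $(I-B)^{-1}$ indexed by $U$ span the same space.*

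*Proof.* Fix a bucket $K$ and write $\eta(x)=(I-B)x$. There is no bi-directed edge inside $K$. There is also none between $K$ and an ancestor of $\partial K$, because such a vertex is an ancestor of all of $K$. The errors of $K$ are therefore mutually independent and independent of $\mathbf V_{\partial K}$. So the density of $\mathbf V_K$ given $\mathbf V_{\partial K}$ is proportional to
$$\exp\Big(-\tfrac12\sum_{w\in K}\eta_w(x)^2/\Omega_{ww}\Big).$$
Differentiate its logarithm in $x_v$ and apply (★) to $(K\cup\partial K)\setminus\{v\}$. For $v\in K\setminus\{X\}$, this gives
$$r_v(x)=\sigma_v^2\Big(\frac{\eta_v(x)}{\Omega_{vv}}-\sum_{w\in K:\,v\to w}B_{wv}\frac{\eta_w(x)}{\Omega_{ww}}\Big),$$
where $\sigma_v^2>0$ is the residual variance. The set $K\setminus C$ is a final segment of the order on $K$. The equations for $v\in K\setminus C$ thus form an invertible triangular system in $(\eta_v)_{v\in K\setminus C}$. This proves the equivalence.

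Suppose $(I-R)\tau=0$. The equivalence for $Q=\emptyset$ shows that $\tau$ is a multiple of the effect vector on $\mathcal M_\emptyset$. Since $\tau_X=0$, we get $\tau=0$. So $I-R$ is invertible.

The equivalence now says that the two spans agree for $U=C$. For both matrices, the columns indexed by $Q$ span the part of this space with zero $X$-coordinate. ∎

The next lemma extends to cliques the observation of Zhang (2008a) that one invisible edge can be confounded. Bellot (2024) also works with diagrams obtained by adding bi-directed edges to such MAGs.

**Lemma 4.** *Let $\mathcal M'$ be $\mathcal M_Q$ with a bi-directed edge between every two vertices of $C$. Then $\mathcal M'$ has no inducing path between non-adjacent vertices.*

*Proof.* We first show that no edge $v\to w$ inside $C$ is visible in $\mathcal M_Q$. Otherwise, take a shortest witness $a$ ∗→ $u_1\leftrightarrow\cdots\leftrightarrow u_k=v$. It is not a witness in $H$, so $a$ ∘–∘ $u_1$ in $H$. If $k\ge2$, Lemma 1(a) gives $a\leftrightarrow u_2$ and a shorter witness. If $k=1$, then $a$ precedes $v$ in their bucket. So $a\in C$, and $a$ is adjacent to $w$. Both cases are contradictions.

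The graphs $\mathcal M'$ and $\mathcal M_Q$ have the same adjacencies and ancestral relations. Suppose $\langle p_0,\dots,p_n\rangle$ is a shortest inducing path in $\mathcal M'$ between non-adjacent vertices. It cannot contain two non-consecutive vertices of $C$, since their bi-directed edge would shorten it. It therefore uses at most one new edge, and by F1 exactly one.

Reversing the path if necessary, let this edge be $p_i\leftrightarrow w$, where $w=p_{i+1}$ and $p_i\to w$ in $\mathcal M_Q$. If $i=0$, replacing it by $p_0\to w$ gives an inducing path in $\mathcal M_Q$, contradicting F1.

If $i>0$, let $j<i$ be the largest index such that $j=0$ or $p_j$ is not a parent of $w$. Then $p_j$ ∗→ $p_{j+1}\leftrightarrow\cdots\leftrightarrow p_i$, and $p_{j+1},\dots,p_i$ are parents of $w$. Since $p_i\to w$ is not visible, $p_j$ is adjacent to $w$ in $\mathcal M_Q$. Their edge has an arrowhead at $w$, for otherwise $p_{j+1}\to w\to p_j$ ∗→ $p_{j+1}$. If $j>0$, the edge is bi-directed by the choice of $j$. Thus $\langle p_0,\dots,p_j,w,\dots,p_n\rangle$ is an inducing path in $\mathcal M_Q$, again contradicting F1. ∎

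### B.2 Proof of Theorem 1

**Soundness.** Take a model of $(H,\Sigma)$ with graph $G$ and effect vector $\tau$. Clearly $\tau_X=1$. Put $Q=\{v\ne X:r_v(\tau)\ne0\}$.

We use an intervention vertex (Pearl, 2009). Add an independent standard normal $Z$ with the single edge $Z\to X$ and coefficient one. The other variables become $\mathbf V^+=\mathbf V+\tau Z$.

Fix $v\in Q$, and let $A=\mathrm{PossAn}(v)$. We have
$$\mathbf V^+_v=\sum_uR_{vu}\mathbf V^+_u+r_v(\tau)Z+r_v(\mathbf V).$$
By (★), the last term is independent of $(\mathbf V^+_{A\setminus\{v\}},Z)$. Hence $Z$ and $v$ are dependent given $A\setminus\{v\}$. The set $A\cup\{Z\}$ is ancestral in the extended graph, so F2 and F4 give a collider path from $Z$ to $v$ inside it. Deleting $Z$ leaves a path
$$\pi_v:\quad X=x_0\leftrightarrow\cdots\leftrightarrow x_m\leftarrow\!\!{*}\ v,\qquad m\ge0,$$
in $G$ inside $\mathrm{PossAn}(v)$.

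By Lemma 2, $X$ is adjacent to $v$ in $H$, and by Lemma 1(b), $X\Rightarrow v$. For distinct $v,w\in Q$, the paths $\pi_v$ and $\pi_w$ join at $X$ to form a collider walk inside $\mathrm{PossAn}(\{v,w\})$. So $v$ and $w$ are adjacent too.

It remains to exclude visible edges. For each $v\in Q\cup\{X\}$, some $v'\in K(v)$ is joined to $X$ by a possibly trivial bi-directed path of $G$ inside $\mathrm{PossAn}(v)$. If $v=X$, or if $\pi_v$ ends with a bi-directed edge, take $v'=v$. Otherwise $v\to x_m$ in $G$. Then $x_m$ is both a possible ancestor and a possible descendant of $v$, so $v'=x_m$ lies in $K(v)$.

Suppose $v\Rightarrow w$ is visible, with $v,w\in Q\cup\{X\}$ and witness $a$ ∗→ $u_1\leftrightarrow\cdots\leftrightarrow u_k=v$. By Lemma 1(a), we may replace the last vertex by $v'$. Replace each edge by an inducing path of $G$. By F1, this gives a collider walk from $a$ that ends with an arrowhead at $v'$. Continue along the bi-directed path to $X$, and then along $\pi_w$ if $w\ne X$. The result is a collider walk from $a$ to $w$ inside $\mathrm{PossAn}(\{a,w\})$, contradicting Lemma 2. Hence $Q$ is confoundable.

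**Completeness.** Let $\tau$ satisfy the rule with confoundable set $Q$, and let $(B,\Omega)$ be the parameters of $\Sigma$ on $\mathcal M_Q$. By Lemma 3, $(I-B)\tau$ is supported in $C$. Since $\tau_X=1$ and no member of $Q$ is an ancestor of $X$, we have $(I-B)\tau=e_X+c$ with $c$ supported in $Q$. Define
$$L=I-ce_X^{\top},\qquad I-B'=L(I-B),\qquad \Omega'=L\Omega L^{\top}.$$
Since $c_X=0$, we have $L^{-1}=I+ce_X^\top$. Thus $(B',\Omega')$ has covariance $\Sigma$, and its effect vector is
$$(I-B)^{-1}L^{-1}e_X=(I-B)^{-1}(e_X+c)=\tau.$$

These parameters define a linear model on the graph $G'$ obtained from $\mathcal M'$ by adding, for every $q\in Q$:

- the edge $p\to q$ whenever $p\to X$ in $\mathcal M_Q$;
- the edge $s\leftrightarrow q$ whenever $s\leftrightarrow X$ in $\mathcal M_Q$.

Because $X\to q$, the graph $G'$ has the same ancestral relations as $\mathcal M_Q$. In an inducing path of $G'$, replace the added edges by $p\to X\leftrightarrow q$ and $s\leftrightarrow X\leftrightarrow q$. As $X$ is an ancestor of $q$, this gives an inducing walk in $\mathcal M'$. By Lemma 4, its endpoints are adjacent in $\mathcal M_Q$. Since $G'$ contains $\mathcal M_Q$, the MAG of $G'$ is $\mathcal M_Q$, which is consistent with $H$.

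Finally, the displayed union in Thm. 1 restates the rule as $(I-R)\tau\in e_X+\operatorname{span}\{e_q:q\in Q\}$. ∎

If $H$ has no bi-directed edge, then $\Omega'$ is diagonal outside the block $C$. For small $\delta>0$, write $\Omega'_{CC}=\delta I+\Gamma\Gamma^\top$. The columns of $\Gamma$ define independent latent parents of $C$. This proves the attainment claim in Remark 2.

### B.3 Proof of Theorem 2

Write $\lambda=\lambda_S$. For confoundable $Q$, prefixing disjoint paths from $Q$ with $X$ gives a fan whose base lies in $Q$. Hence $\lambda(Q)\le\kappa$. Moreover, a bridged maximum fan exists exactly when $\lambda(Q)=\kappa$ for some confoundable $Q$.

**Lemma 5.** *Let $Q$ be confoundable and $C=Q\cup\{X\}$. For every $\Sigma$, $\operatorname{rank}T_{S,Q}\le\lambda(Q)$. For almost every $\Sigma$,*
$$\operatorname{rank}T_{S,Q}=\lambda(Q),\qquad \operatorname{rank}T_{S,C}=\min\{\lambda(Q)+1,\kappa\}.$$

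*Proof.* Let $\nu$ be the largest number of disjoint possible directed paths from $C$ to $S$. We claim that $\lambda(Q)$ and $\nu$ are also the largest numbers of disjoint *directed* paths in $\mathcal M_Q$ from $Q$ and from $C$, respectively, to $S$.

Directed paths of $\mathcal M_Q$ are possible directed paths of $H$, and those starting in $Q$ avoid $X$. Conversely, take a family attaining $\lambda(Q)$, or $\nu$, with the least total length. Each path meets $C$ only in its first vertex. It has no chord, since by Lemma 1(b) a chord would shorten it. Its first edge, if any, leaves $C$ and is therefore directed forward in $\mathcal M_Q$. Each later edge is also directed forward, for otherwise $\mathcal M_Q$ would have an unshielded collider absent from $H$. This proves the claim.

By Lemma 3 and F5, the two ranks are at most $\lambda(Q)$ and $\nu$, with equality almost everywhere.

By Menger's theorem, $\nu$ is the least size of a vertex set meeting all possible directed paths from $C$ to $S$. Among sets containing $X$, the least size is $1+\lambda(Q)$. A set avoiding $X$ meets all paths from $C$ exactly when it meets all paths from $X$, because $X\Rightarrow q$ for every $q\in Q$. Among such sets, the least size is $\kappa$, by the fan form of Menger's theorem. Thus $\nu=\min\{\lambda(Q)+1,\kappa\}$. ∎

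By Thm. 1, the possible values of $\tau_S$ form the finite union of the affine spaces $T_{S,X}+\operatorname{im}T_{S,Q}$. The infimum is therefore attained. By Lemma 5, each image is spanned by at most $\kappa$ of its columns. Since subsets of confoundable sets are confoundable, (1) follows.

One of these affine spaces contains zero exactly when $\operatorname{rank}T_{S,C}=\operatorname{rank}T_{S,Q}$. There are finitely many $Q$, so outside a single null set this is equivalent to $\lambda(Q)=\kappa$. Thus, for almost every $\Sigma$, $\mu(S)=0$ exactly when some maximum fan is bridged. ∎

### B.4 Proof of Theorem 3

**Part 1.** Compute $\kappa$ by maximum flow. Then test whether $\lambda(Q)=\kappa$ for each confoundable $Q$ of size $\kappa$, again by maximum flow.

**Part 2.** We maximize $\lambda$ over confoundable sets. Without bi-directed edges, a visibility witness for $v\Rightarrow w$ is a single edge from $\partial K(v)$ to $v$. By Lemma 1, an edge $v\Rightarrow w$ between distinct buckets is therefore not visible exactly when $\partial K(v)\subseteq\partial K(w)$.

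For non-empty cliques $D\subseteq K$ and $D'\subseteq K'$ in buckets $K,K'$, write
$$D\prec D'\quad\text{if}\quad D\cup\partial K\subseteq\partial K'.$$
This is a strict partial order. Splitting by buckets shows that $Q$ is confoundable exactly when $Q\cup\{X\}$ is the union of a chain $D_0\prec\cdots\prec D_m$ with $X\in D_0$.

Let $K_j$ be the bucket of $D_j$. We may enlarge $D_j$ to a maximal clique of $K_j\cap\partial K_{j+1}$ for $j<m$, and $D_m$ to a maximal clique of $K_m$. This preserves the chain and does not decrease $\lambda$.

Accordingly, call a non-empty clique $D\subseteq K$ a *candidate* if $X\in D\cup\partial K$ and $D$ is maximal in $K$ or in some $K\cap\partial K'$. A chordal graph on $n$ vertices has at most $n$ maximal cliques, and they can be listed in polynomial time. Hence there are $O(d^2)$ candidates.

Consider a chain starting at a candidate $D$. Put $D^-=D\setminus\{X\}$, and let $U$ be the union of the remaining members. A *cut for* a set is a vertex set meeting all its possible directed paths to $S$ that avoid $X$. Let $\gamma(D)$ be the least size of a cut for $D^-$ that omits some vertex of $D^-$, or $\infty$ if there is none. Then
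$$\lambda(D^-\cup U)=\min\{\gamma(D),\ |D^-|+\lambda(U)\}. \tag{2}$$
To see this, apply Menger's theorem. No possible directed path from $U$ meets $D$, so the least cut containing $D^-$ has size $|D^-|+\lambda(U)$. A cut for $D^-$ that omits $v\in D^-$ is already a cut for $U$, because $v$ is a possible parent of all of $U$.

By (2), the value of the chain depends on $U$ only through $\lambda(U)$, and it is non-decreasing in that quantity. Process the candidates in reverse order of $\prec$, storing a best chain starting at each. A best chain at $D$ is either $D$ alone or $D$ followed by the stored chain of some $D'\succ D$. These options are compared by maximum flow. A bridged maximum fan exists exactly when the stored chain of some candidate containing $X$ has value $\kappa$.

**Part 3.** A bridged maximum fan can be verified in polynomial time, so the problem is in coNP.

For hardness, take an instance of CLIQUE: a graph $J$ on a vertex set $U$, and an integer $1\le k\le|U|$. Add vertices $X$, $p_u$ for $u\in U$, and $S=\{s_1,\dots,s_k\}$. Form a mixed graph with edges
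$$X\to u,\qquad p_u\to u,\qquad u\to s_j\qquad(u\in U,\ j\le k),$$
and with $u\leftrightarrow u'$ for each edge $uu'$ of $J$.

This graph is ancestral. It is also maximal. An interior vertex of an inducing path must lie in $U$, so one endpoint must lie in $S$. But the neighbour of that endpoint on the path is then not a collider.

In its PAG, the unshielded colliders $p_u\to u\leftarrow X$ and $p_u\to u\leftrightarrow u'$ fix all arrowheads at $U$. The unshielded non-colliders $\langle p_u,u,s_j\rangle$ then fix $u\to s_j$. No rule of Zhang (2008b) orients the remaining marks, so the other edges are $X$ ∘→ $u$ and $p_u$ ∘→ $u$.

There is no arrowhead at $X$, so no edge out of $X$ is visible. The confoundable sets are therefore exactly the cliques of $J$. Also $\kappa=k$, and every $k$-subset of $U$ is the base of a maximum fan. Thus every maximum fan is unbridged exactly when $J$ has no $k$-clique.

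This proves coNP-hardness. Since $|S|=k$ and $d\le3|U|+1$, the last claim follows because CLIQUE has no $f(k)\,|U|^{o(k)}$ algorithm under the Exponential Time Hypothesis (Chen et al., 2006). ∎

### B.5 Proof of Corollary 1

**Part 1.** Let $\ell$ be linear. If $\ell(Te_q)=0$ for every confoundable $\{q\}$, then $\ell(\tau)=\ell(Te_X)$ in every model, by Thm. 1. Otherwise, $\ell$ takes all real values on one of the lines $Te_X+\mathbb R\,Te_q$.

**Part 2.** By Lemma 1(c), $\{q\}$ is confoundable exactly when $X\Rightarrow q$ and this edge is not visible. Hence $H$ is amenable exactly when $\lambda_{\{Y\}}(\{q\})=0$ for every confoundable $\{q\}$. By Lemma 5, all the corresponding entries $T_{Yq}$ then vanish. If $H$ is not amenable, one of them is non-zero for almost every $\Sigma$. Now apply the argument of part 1.

**Part 3.** By part 1, it suffices to show that a value obtained from $\mathcal M$ as in Sec. 4.1 equals $\tau_Y$ in the linear model of $\Sigma$ on $\mathcal M$. This is clear if $X\notin\mathrm{Anc}(Y,\mathcal M)$.

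Otherwise, add $Z\to X$ as in Appendix B.2. By F2, the regression of $Z$ on $\mathrm{Anc}(Y,\mathcal M)$ involves only $W\cup\{X\}$. Since $Y$ is a descendant of $X$, it is not in $W$. So $Z$ is independent of $Y$ given $W\cup\{X\}$.

Let $\beta_X,\beta_W$ be the observational coefficients of $Y$ on $X,W$. As in Appendix B.2, the coefficient of $Z$ in the extended regression of $Y$ on $X,W,Z$ is $\tau_Y-\beta_X-\beta_W^\top\tau_W$. This coefficient vanishes. Also $\tau_W=0$, because $W$ contains no descendant of $X$. Hence $\tau_Y=\beta_X$. ∎

### B.6 Proof of Corollary 2

By Lemma 5, for almost every $\Sigma$, condition 2 says that $T_{N\cup\{Y\},Q}$ and $T_{N,Q}$ have equal rank for every confoundable $Q$. If so, $T_{N,Q}c$ determines $T_{Y,Q}c$, and Thm. 1 gives the stated finite list.

Otherwise, there are a confoundable $Q$ and a vector $c$ with $T_{N,Q}c=0$ and $T_{Y,Q}c\ne0$. Prescribing $\tau_N=T_{N,X}$ then leaves every real value of $\tau_Y$ possible. ∎
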